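# Optimal Rates for Estimating Index Coefficients by Stable Ratios of U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best rates at which index coefficients can be estimated by a ratio of U-statistics of fixed order with a stable denominator, meaning one that concentrates around a well conditioned matrix. The response is bounded, the link is increasing with Hölder smoothness $t\ge3$, and the $k\ge 2$ regressors have a compactly supported density with smoothness $s\ge t$. With $\alpha=s+t$, the best uniform rate is $\max\{N^{-1/2},N^{-2\alpha/(2\alpha+\gamma)}\}$, where $\gamma=k+2$ for order two and $\gamma=k$ for every higher order. The density-weighted average derivative, with a flat-top kernel and a bandwidth of the Powell–Stoker form, is therefore rate optimal among stable pairwise ratios. A new third order statistic gains two dimensions, and no fixed order gains more, although a rank estimator is $\sqrt N$ consistent in every dimension. Under moment conditions, matching bounds also hold for the net mean squared error that governs bandwidth choice.

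*Keywords:* bandwidth choice; density weighting; index model; lower bound; U-statistic.

*JEL classification codes:* C13; C14; C25.

## 1. Introduction

Semiparametric estimators of index coefficients are of two broad kinds. Some search or iterate over trial coefficients. Others average a function over pairs of observations and divide one average by another, as with the density-weighted average derivative of Powell, Stock and Stoker (1989). The second kind is easy to compute, but its $\sqrt N$ theory calls for smoothness that increases with the number $k$ of regressors.

Powell and Stoker (1994) found the best bandwidth $h$ for such averages and their ratios. If the bias is of order $h^\alpha$ and the pair function has second moment of order $h^{-\gamma}$, that bandwidth is of order $N^{-2/(2\alpha+\gamma)}$. The mean squared error, net of the first order variance, is then of order $N^{-4\alpha/(2\alpha+\gamma)}$. For average derivatives, $\gamma=k+2$. Their calculation varies $h$ within a given family of pair functions. It leaves open what could be gained from a different pair function, or from averaging over larger groups of observations.

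In this paper we optimize over both choices. We assume a bounded response, an increasing link of smoothness $t\ge 3$, and a compactly supported regressor density of smoothness $s\ge t$. We consider all ratios of U-statistics of a fixed order whose denominator concentrates around a well conditioned matrix. For pairs, the Powell–Stoker rate with $\alpha=s+t$ and $\gamma=k+2$ is attainable and cannot be improved. Triples reduce $\gamma$ to $k$, and larger groups reduce it no further. Thus $\sqrt N$ consistency is possible for these ratios exactly when $2(s+t)\ge\gamma$. The lower bound on the estimation error requires no moments and no particular form for the kernels.

The closest earlier work treats particular estimators. Härdle and Tsybakov (1993) also derive the optimal bandwidth for weighted average derivatives, and Cattaneo, Farrell, Jansson and Masini (2024) give higher order distribution theory. Hristache, Juditsky and Spokoiny (2001) overcome the effect of dimension on average derivatives by iteration. Rank estimators avoid it by maximization (Han 1987; Sherman 1993; Cavanagh and Sherman 1998). An unrestricted minimax bound therefore cannot answer our question. Lower bounds for polynomial procedures appear in Schramm and Wein (2022) and, for index models, in Damian, Pillaud-Vivien, Lee and Bruna (2024). The latter concern a known normal design of growing dimension, whereas here the dimension is fixed and the design is unknown.

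Several of our tools are borrowed. Oscillating perturbations are used by Bickel and Ritov (1988) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). That two smoothness orders add in the bias is familiar from Newey, Hsieh and Robins (2004) and Giné and Nickl (2008). Truncated multiscale estimators of cubic functionals are due to Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008).

Section 2 defines the model and the estimators. Section 3 derives an inequality obeyed by every ratio, and Section 4 converts it into lower bounds. Section 5 attains the bounds, and Section 6 concludes.

## 2. The Index Problem and Examples

The observations $z_i=(y_i,x_i)$, $i=1,\dots,N$, are i.i.d. with law $P$, where $x_i\in\mathbf R^k$ has density $f$, $k\ge2$, and
$$E[y\mid x]=g(x)=G(x'\beta),\qquad \beta=(1,b')'. \tag{2.1}$$
The parameter of interest is $b$. We write $\|\cdot\|_{C^r}$ for the Hölder norm, which bounds the derivatives of order less than $r$ and the Hölder constant, with exponent $r-\lceil r\rceil+1$, of the highest of them.

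**Assumption 1.** *(Smoothness and Monotonicity): Fix $3\le t\le s$ and a sufficiently large $L\ge L_0(k,s,t)$. The model $\mathcal P$ consists of all laws obeying (2.1) such that $|y|\le1$, $b\in[-1,1]^{k-1}$, $f$ vanishes outside the unit ball, $\|f\|_{C^s(\mathbf R^k)}\le L$, $\|G\|_{C^t(\mathbf R)}\le L$, and $G'(v)\ge1/L$ for $|v|\le|\beta|$.*

Fix $m\ge2$. A *ratio of order $m$* is an estimator
$$\hat b=[\hat\delta^x]^{-1}\hat\delta^y,\qquad (\hat\delta^x,\hat\delta^y)=\binom Nm^{-1}\sum_{i_1<\dots<i_m}(p^x,p^y)(z_{i_1},\dots,z_{i_m}). \tag{2.2}$$
Here $p^x$ is a square matrix and $p^y$ a vector, both of dimension $k-1$. They are arbitrary symmetric measurable functions and may change with $N$. When $\hat\delta^x$ is singular, $\hat b$ may be defined in any way. A ratio of lower order is also one of order $m$. Throughout,
$$\alpha=s+t,\qquad \gamma=\begin{cases}k+2,&m=2,\\ k,&m\ge3.\end{cases}$$

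Section 5 of Powell and Stoker (1994) takes the denominator to be consistent for a nonsingular matrix. We use a uniform version of this condition.

**Assumption 2.** *(Stable Denominator): For some fixed $\kappa$, there are nonrandom matrices $\delta_N^x(P)$ with singular values in $[1/\kappa,\kappa]$ such that $\hat\delta^x-\delta^x_N(P)\to0$ in probability, uniformly over $\mathcal P$.*

For statements about mean squared error we use the following condition instead.

**Assumption 3.** *(Moments): For some fixed $\kappa$, all large $N$ and all $P\in\mathcal P$, the kernels are square integrable and $E\hat\delta^x$ has singular values in $[1/\kappa,\kappa]$.*

Define the residual $R=\hat\delta^y-\hat\delta^xb$. Following Powell and Stoker, we measure mean squared error through the scaled residual $[E\hat\delta^x]^{-1}R$. Its *net mean squared error*, $NMSE(P)$, is its second moment less the variance of the linear term in its Hoeffding decomposition. This leaves the squared bias and the variances of the higher order terms, corresponding to $T_1+T_3$ in their equation (4.7).

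**Example 2.1.** *(Density-Weighted Average Derivative): For an even kernel $K$, put $K_h(u)=h^{-k}K(u/h)$ and*
$$\hat\delta(h)=-\binom N2^{-1}\sum_{i<j}\nabla K_h(x_i-x_j)(y_i-y_j). \tag{2.3}$$
*This estimates $\int f^2\nabla g$, a multiple of $\beta$. Dividing the last $k-1$ components by the first gives a ratio of order two.*

**Example 2.2.** *(Rational Functions of Averages): A product of U-statistics is a U-statistic whose order is the sum of the orders. Rational functions of finitely many density-weighted averages therefore have the form (2.2). For instance, by Cramer's rule, the normalized instrumental variables estimator of Powell, Stock and Stoker (1989) is a ratio of order $2k$. Our bound for that order applies whenever its denominator is stable.*

Below, $c$ and $C$ denote positive constants depending only on $k,s,t,L,m,\kappa$ and fixed auxiliary functions, and $N$ is large.

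## 3. The Polynomial Structure of Ratio Estimators

The expected residual is a polynomial in the law of the data. We show that if this polynomial is small on the model, its second derivative must be large at many high frequencies.

### 3.1. A Binary Response Submodel

Let $\xi=(1,0,\dots,0)'$, let $\ell(x)$ be the second coordinate of $x$, and put $e_\omega(x)=\exp(\mathrm i\omega'x)$. Let $\mu$ be the law of $(y,\,x_0+u\xi)$, where $y$ is a fair sign, $x_0$ has a fixed $C^\infty$ density supported in the ball of radius $1/2$, $u$ is uniform on $[-1/4,1/4]$, and the three are independent. For large $\Lambda$, define
$$\Omega=\{\omega\in4\pi\mathbf Z^k:\ \Lambda\le\omega_1\le2\Lambda,\ \ \tfrac14\le\omega_j/\omega_1\le\tfrac12\text{ for }j\ge2\}.$$
This set has at least $c\Lambda^k$ elements. Integrating over $u$ shows that
$$\int e_\omega\,d\mu=\int\ell e_\omega\,d\mu=0,\qquad\omega\in\Omega. \tag{3.1}$$

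We identify a law with its density $q$ relative to $\mu$, and call it *local* if it lies in $\mathcal P$ and $|q-1|\le1/4$. Put $\eta=1/(8\sqrt k)$. For $L_0$ large enough, the laws
$$q_b=1+\eta y\,x'\beta,\qquad q^*=1+\eta y\sin(\xi'x)$$
are local, with coefficients $b$ and $0$. Moreover, $q_b$ remains local, with the same coefficient, if we add to its link a function of small $C^t$ norm, multiply by a function of $x$ close to one in $C^s$ on the unit ball, and renormalize.

Let $Y$ and $A$ be any vector and matrix valued polynomials of degree at most $m$ in bounded functions $q$ with $\int q\,d\mu=1$. Multiplying lower degree terms by powers of $\int q\,d\mu$, we regard them as given by symmetric $m$-linear forms. We extend these forms linearly to complex functions. Set
$$F_b(q)=Y(q)-A(q)b,\qquad H_b(v,w)=D^2F_b(q_b)[v,w].$$
For a local law $q$, write $F(q)$ for $F_b(q)$ at the coefficient of $q$.

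Fix $\omega\in\Omega$, and write $\omega=\lambda\beta$ with $\lambda=\omega_1$. This determines $b\in[1/4,1/2]^{k-1}$. We repeatedly use interpolation: the coefficients of a polynomial of bounded degree in boundedly many variables are at most $C$ times its maximum modulus on a suitable fixed finite grid.

Let $\mathcal S(\omega)$ collect the local laws used in the next two subsections, including $q_b$ and $q^*$. It has at most $C$ members and does not depend on $Y$ or $A$. We write $u\approx u'$ when
$$|u-u'|\le C\Lambda^\alpha\max_{q\in\mathcal S(\omega)}|F(q)|.$$

### 3.2. Orders Three and Higher

The map $d\mapsto F_d(q_d)$ is a polynomial of degree at most $m+1$. Interpolating it and differentiating in the first coordinate at $d=b$ gives
$$\eta\,DF_b(q_b)[y\ell]\approx\text{the first column of }A(q_b). \tag{3.2}$$

Now let $\zeta(x)$ be $\cos\omega'x$ or $\sin\omega'x$, each a function of $x'\beta$. By (3.1),
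$$(1+a_1\ell\zeta)(q_b+a_2y\zeta)$$
is a local law with coefficient $b$ whenever $|a_1|\le c\Lambda^{-s}$ and $|a_2|\le c\Lambda^{-t}$. The value of $F_b$ at this law is a polynomial in $(a_1,a_2)$. Interpolation bounds its $a_1a_2$ coefficient:
$$DF_b(q_b)[y\ell\zeta^2]+H_b(y\zeta,\ell\zeta q_b)\approx0.$$
Define
$$T_d(\omega)=H_d(ye_\omega,\ \ell q_de_{-\omega})\qquad(m\ge3). \tag{3.3}$$
Adding the cosine and sine relations gives $DF_b(q_b)[y\ell]\approx-\operatorname{Re}T_b(\omega)$. Hence, by (3.2),
$$\text{the first column of }A(q_b)\approx-\eta\operatorname{Re}T_b(\omega). \tag{3.4}$$

### 3.3. Order Two

For pairs there is a stronger restriction. Write $F_d(q)=U_d(q,q)$ with $U_d$ symmetric and bilinear, and put $S_d(v,w)=U_d(yv,w)$ for functions $v,w$ of $x$. Both forms are affine in $d$.

Take any $d\in[-1,1]^{k-1}$, with index $v=x'(1,d')'$. Let $r_1,r_2$ be real functions of $x$ with unit $C^s$ norm on the ball, and let $\Gamma=\Gamma(v)$ have unit $C^t$ norm. Consider
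$$F_d\big((1+a_1r_1+a_2r_2)\,[1+(1+a_0)\eta yv+a_3y\Gamma]\big).$$
For small $a_0,\dots,a_3$, the argument is a bounded multiple of a local law with coefficient $d$. Interpolation bounds all coefficients of this polynomial, and hence those of its restriction to $a_0=-1$. Reading off the coefficients of $1$, $a_1a_2a_3^2$ and $a_1a_2a_3$ in that restriction gives
$$U_d(1,1)\approx0,\qquad U_d(y\Gamma r_1,y\Gamma r_2)\approx0, \tag{3.5}$$
$$S_d(\Gamma r_1,r_2)+S_d(\Gamma r_2,r_1)\approx0. \tag{3.6}$$
So far the factor $\Lambda^\alpha$ has not been needed. By trilinearity, (3.6) therefore also holds for complex functions whose three norms have product at most $C\Lambda^\alpha$.

Apply (3.6) at $d=b$, with $(\Gamma,r_1,r_2)$ equal first to $(e_\omega,e_\xi,e_{-\omega})$ and then to $(1,e_\xi,1)$. This gives
$$S_b(e_{\omega+\xi},e_{-\omega})\approx-S_b(1,e_\xi)\approx S_b(e_\xi,1).$$
The function $e_{\omega+\xi}$ depends only on the index with coefficient $\tilde b=\lambda b/(\lambda+1)$. Applying (3.6) at $d=\tilde b$ with $(e_{\omega+\xi},1,e_{-\omega})$ gives
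$$S_{\tilde b}(e_{\omega+\xi},e_{-\omega})\approx-S_{\tilde b}(e_\xi,1).$$
The response to one pair of frequencies must thus change sign while the coefficient moves by only $O(1/\lambda)$. This accounts for the two extra dimensions.

Define
$$T_d(\omega)=H_d(ye_{\omega+\xi},e_{-\omega})=2S_d(e_{\omega+\xi},e_{-\omega})\qquad(m=2), \tag{3.7}$$
and let $\bar b=(b+\tilde b)/2$, so that $|\bar b|\ge1/8$. Subtracting the two relations and using affinity in $d$,
$$\frac{T_b(\omega)-T_0(\omega)}{\lambda+1}\approx4S_{\bar b}(e_\xi,1).$$
On the other hand, $F_0(q^*)\approx0$. Together with (3.5) for $d=\bar b$ and $\Gamma=1$, this yields
$$-A(q^*)\bar b\approx F_{\bar b}(q^*)\approx2\eta\operatorname{Im}S_{\bar b}(e_\xi,1)\approx\frac{\eta\operatorname{Im}[T_b(\omega)-T_0(\omega)]}{2(\lambda+1)}. \tag{3.8}$$

In both (3.3) and (3.7), $T_d(\omega)$ is a polynomial of degree at most $m$ in $d$. It is therefore controlled by its values on a fixed finite grid $\mathcal G\subset[-1,1]^{k-1}$. Writing $\sigma_{\min}$ for the smallest singular value, (3.4) and (3.8) establish the following.

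**Proposition 3.1.** *For all polynomials $Y,A$ of degree at most $m$ and all $\omega\in\Omega$,*
$$\min_{q\in\mathcal S(\omega)}\sigma_{\min}(A(q))\le C\Lambda^\alpha\max_{q\in\mathcal S(\omega)}|F(q)|+C\Lambda^{(k-\gamma)/2}\max_{d\in\mathcal G}|T_d(\omega)|.$$

## 4. Lower Bounds for Ratio Estimators

Take $\Lambda=N^{2/(2\alpha+\gamma)}$, so that $N\Lambda^{-\gamma/2}=\Lambda^\alpha$. By Proposition 3.1, we may conclude that $\rho\ge c\Lambda^{-\alpha}$ whenever, for one $\omega\in\Omega$,
$$\sigma_{\min}(A)\ge c\ \text{ and }\ |F|\le C\rho\ \text{ on }\mathcal S(\omega),\qquad \max_{d\in\mathcal G}|T_d(\omega)|\le CN\Lambda^{-k/2}\rho. \tag{4.1}$$

We find such an $\omega$ by averaging, using a large sieve inequality in the manner of Gallagher (1970). Partition $\mathbf R^k$ into cubes $Q$ of side $1/\Lambda$. For any complex measure $W$ on the ball of radius two,
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\Big|\int e_\omega\,dW\Big|^2\le C\sum_Q|W|(Q)^2. \tag{4.2}$$
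To see this, let $\chi$ be the uniform density on the ball of radius $1/(2\sqrt k\Lambda)$. Its Fourier transform is at least $1/2$ on $\Omega$. The support of $W*\chi$ is covered by boundedly many cubes of side $1/2$, on each of which the $e_\omega$ are orthogonal. Bessel's inequality bounds the sum over $\omega$ by $C\|W*\chi\|_2^2$. The functions $(1_QW)*\chi$ have bounded overlap and squared norms at most $C\Lambda^k|W|(Q)^2$, which proves (4.2).

In both (3.3) and (3.7), the arguments of $H_d$ have the form $v_de_\omega$ and $w_de_{-\omega}$, with $v_d,w_d$ bounded and independent of $\omega$. Both arguments have mean zero under $\mu$, by (3.1) and the symmetry of $y$.

### 4.1. Net Mean Squared Error

Under Assumption 3, let $Y(q)=E_q\hat\delta^y$, $A(q)=E_q\hat\delta^x$ and $\rho^2=\sup_{\mathcal P}NMSE$. The first two conditions in (4.1) then hold for every $\omega$.

Let $M_d(z,\tilde z)$ be $m(m-1)$ times the second Hoeffding kernel of $R$ under $q_d$. For functions $v,w$ with mean zero under $\mu$,
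$$H_d(v,w)=\iint M_d(z,\tilde z)v(z)w(\tilde z)\,d\mu\,d\mu.$$
The second Hoeffding term of $R$ has variance $E_{q_d}|M_d|^2/[2N(N-1)]$. Since $q_d\ge3/4$, it follows that $\iint|M_d|^2d\mu\,d\mu\le CN^2\rho^2$.

Each component of $T_d(\omega)$ equals $\int e_\omega dW$, where $W$ is the image under $x-\tilde x$ of the corresponding component of $M_d(z,\tilde z)v_d(z)w_d(\tilde z)\,d\mu\,d\mu$. The event $x-\tilde x\in Q$ has probability at most $C\Lambda^{-k}$. The Cauchy–Schwarz inequality therefore gives
$$\sum_Q|W|(Q)^2\le CN^2\Lambda^{-k}\rho^2. \tag{4.3}$$
Summing (4.2) over components and over $d\in\mathcal G$, we find an $\omega$ that satisfies (4.1). This proves

**Proposition 4.1.** *Under Assumptions 1 and 3, every ratio of fixed order $m$ satisfies, for all large $N$,*
$$\sup_{P\in\mathcal P}NMSE(P)\ge cN^{-4\alpha/(2\alpha+\gamma)}.$$

### 4.2. The Error of the Ratio Itself

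A large second moment can be caused by rare events, so Proposition 4.1 does not yet show that $\hat b$ is inaccurate. We now drop all moment conditions and use Assumption 2. Conditioning will reduce the statistic to a polynomial in random signs, a standard device for U-statistics (de la Peña and Giné 1999).

Draw a pool $Z=(z_i^+,z_i^-)_{i\le N}$ of $2N$ independent points from $\mu$. For a function $v$, put $\theta_i(v)=v(z_i^+)-v(z_i^-)$. Given $Z$ and a local law $q$, draw independent signs $\sigma_i$ with means $\theta_i(q)\in[-1/2,1/2]$, and set $z_i=z_i^{\sigma_i}$. Integrating out the unselected point shows that each sign contributes $q/2$ to the density of $z_i$. The $z_i$ are thus a sample from $q$.

Given $Z$, the statistics $\hat\delta^y$ and $\hat\delta^x$ are multilinear polynomials of degree at most $m$ in $\sigma$. Let $Y(q)$ and $A(q)$ now be their conditional means. These are the same polynomials evaluated at $\theta(q)$, so Proposition 3.1 applies for each $Z$.

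We use the following form of hypercontractivity (O'Donnell 2014, Chapter 10). A real polynomial $V$ of degree at most $m$ in independent signs with means in $[-1/2,1/2]$ satisfies $EV^4\le C_m(EV^2)^2$. By the Paley–Zygmund inequality,
$$\Pr(|V|>u)<1/(4C_m)\quad\Longrightarrow\quad EV^2\le2u^2. \tag{4.4}$$

Suppose that $P(|\hat b-b|>\rho)\le\varepsilon$ throughout $\mathcal P$, where $\varepsilon$ is a small constant to be chosen. By Assumption 2, for large $N$ the event
$$|R|\le2\kappa\rho,\qquad\|\hat\delta^x-\delta_N^x(P)\|\le\varepsilon$$
fails with probability at most $2\varepsilon$. Call $Z$ *good* for $q$ if the conditional probability of failure is below $1/(4C_m)$. For each local $q$, Markov's inequality shows that $Z$ is good with probability at least $1-C\varepsilon$. For a good pool and small $\varepsilon$, applying (4.4) to each component gives
$$E_q[|R|^2\mid Z]\le C\rho^2,\qquad|F(q)|\le C\rho,\qquad\sigma_{\min}(A(q))\ge1/(2\kappa). \tag{4.5}$$

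Under $q_d$, expand $R$ in the orthogonal products of the centered signs $\sigma_i-\theta_i(q_d)$. Let $R_{ij}$ be the coefficient of the pair $\{i,j\}$. Each sign has variance at least $3/4$, so $\sum_{i\ne j}|R_{ij}|^2\le C\rho^2$ when $Z$ is good for $q_d$. For $v,w$ of mean zero,
$$H_d(v,w)=\sum_{i\ne j}R_{ij}\theta_i(v)\theta_j(w).$$
Each component of $T_d(\omega)$ is again of the form $\int e_\omega dW$. Now $W$ places a mass of modulus at most $C|R_{ij}|$ at each of the four points $x_i^\pm-x_j^\pm$. If $n(Q)$ counts the ordered pairs of distinct pool members whose regressors differ by a vector in $Q$, then
$$\sum_Q|W|(Q)^2\le C\rho^2\max_Qn(Q).$$

To bound these counts, let $\nu=C\Lambda^{-k}$ bound the probability that a regressor falls in any translate of $Q$ or $-Q$. Expand $n(Q)^r$ as a sum over sequences of $r$ pairs. At each step there are at most $4N^2$ pairs containing a point not yet used, and each contributes a probability factor at most $\nu$. There are at most $4r^2$ other pairs. Hence
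$$E\,n(Q)^r\le(4N^2\nu+4r^2)^r.$$
Take $r=\lceil3\log N\rceil$. As $N^2\nu$ grows like a positive power of $N$, Markov's inequality gives $\Pr(n(Q)>24N^2\nu)\le N^{-3}$. At most $CN^2$ cubes are relevant, so $\max_Qn(Q)\le CN^2\Lambda^{-k}$ with probability tending to one. When this holds and $Z$ is good for every $q_d$, $d\in\mathcal G$, we recover (4.3).

Finally, draw $\omega$ uniformly from $\Omega$, independently of $Z$. With probability at least $1-C\varepsilon-o(1)$, the count bound holds and $Z$ is good for all laws in $\mathcal S(\omega)\cup\{q_d:d\in\mathcal G\}$. For any pool satisfying (4.3), inequality (4.2) shows that the last condition of (4.1) fails for at most half of the frequencies, once its constant is large enough. For small $\varepsilon$, some pair $(Z,\omega)$ therefore satisfies all of (4.1). We conclude that $\rho\ge c\Lambda^{-\alpha}$, which gives

**Proposition 4.2.** *Under Assumptions 1 and 2, every ratio of fixed order $m$ satisfies, for all large $N$,*
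$$\sup_{P\in\mathcal P}P\big(|\hat b-b|>cN^{-2\alpha/(2\alpha+\gamma)}\big)\ge c.$$

## 5. Estimators That Attain the Bounds

Let $K$ be a flat-top kernel: an even Schwartz function whose Fourier transform is one for $|\omega|\le1$ and zero for $|\omega|\ge2$. The *spectrum* of a function is the support of its Fourier transform. All moments of $K$ of positive order vanish, so Taylor's theorem gives
$$\|v-K_h*v\|_\infty\le Ch^r\|v\|_{C^r}.$$
The same bound holds in $L^2$ when $v$ is supported in the unit ball. We put $\psi=fg$, which is bounded in $C^t$.

Each estimator below is a vector $\hat\delta$, with $\hat b=(\hat\delta_2,\dots,\hat\delta_k)'/\hat\delta_1$.

### 5.1. The Density-Weighted Average Derivative

Use (2.3) with $h=N^{-2/(2\alpha+k+2)}$. The conditional mean of the pair function given $z_1$ is
$$(K_h*\nabla\psi)(x_1)-y_1(K_h*\nabla f)(x_1),$$
which is bounded. The pair function has second moment $O(h^{-k-2})$. The linear and quadratic Hoeffding terms thus have variances $O(N^{-1})$ and $O(N^{-2}h^{-k-2})=O(h^{2\alpha})$.

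The mean is $E\hat\delta=-2\int\psi\,(K_h*\nabla f)$. Its first component converges uniformly to $\int f^2G'$, which lies in $[c,C]$.

For the bias of the $j$th residual, put $\partial=\partial_{j+1}-b_j\partial_1$, so that $\partial g=0$. Write $Bv=v-K_h*v$. Since $\int gf\partial f=0$, the bias is $2\int gf\,B\partial f$.

Split $g=g_0+g_1$ with $g_0=K_{8h}*g$. Both parts are annihilated by $\partial$. Integration by parts gives
$$\int g_1f\,B\partial f=-\int g_1\,\partial f\,Bf=O(h^{t+s}).$$
For the other part, put $\tilde f=f-K_{4h}*f$. The self-adjoint operator $B$ annihilates $K_{4h}*f$ and $g_0(K_{4h}*f)$, whose spectra lie in $|\omega|\le3/(4h)$. Consequently
$$\int g_0f\,B\partial f=\int g_0\tilde f\,B\partial\tilde f=-\int g_0\,\partial\tilde f\,B\tilde f=\frac12\int\partial\tilde f\,\big[B(g_0\tilde f)-g_0B\tilde f\big],$$
where the last expression averages the preceding two. The bracket equals
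$$\int K_h(u)[g_0(x)-g_0(x-u)]\tilde f(x-u)\,du.$$
Since $\nabla g_0$ is bounded, its $L^2$ norm is at most $Ch\|\tilde f\|_2\le Ch^{s+1}$. Also $\|\partial\tilde f\|_2\le Ch^{s-1}$. This part is therefore $O(h^{2s})$, and the whole residual bias is $O(h^\alpha)$.

### 5.2. A Third Order Average

The extra factor $h^{-2}$ in the variance above comes from differentiating a kernel with the small bandwidth $h$. We now choose the weight so that, in the leading term, the derivative falls on a kernel with bandwidth $\sqrt h$.

Let $h=2^{-J}$ with $J$ even and $h\asymp N^{-2/(2\alpha+k)}$, and put $\bar f=K_{\sqrt h}*f$. Direct differentiation shows that
$$f\big[(f-2\bar f)\nabla\bar f+\nabla\{(f-\bar f)^2\}\big]=-\nabla\big(f^2\bar f-\tfrac23f^3\big).$$
Multiplying by $g$ and integrating by parts,
$$\delta^*\equiv\int\big(f^2\bar f-\tfrac23f^3\big)\nabla g=\int\psi(f-2\bar f)\nabla\bar f-\int(f-\bar f)^2\nabla\psi. \tag{5.1}$$
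The vector $\delta^*$ is exactly proportional to $\beta$. Its first component converges uniformly to $\frac13\int f^3G'\in[c,C]$.

#### 5.2.1. Construction and Bias

For the first integral on the right of (5.1), use
$$p_0=y_1\,(K_h-2K_{\sqrt h})(x_1-x_2)\,\nabla K_{\sqrt h}(x_1-x_3).$$
Its bias is $-\int\psi\nabla\bar f\,Bf$. For small $h$, the operator $B$ annihilates $(K_{8h}*\psi)\nabla\bar f$. The bias is therefore at most $C\|\psi-K_{8h}*\psi\|_2\|Bf\|_2=O(h^\alpha)$.

For the second integral, put $D_0=K$ and $D_j=K_{2^{-j}}-K_{2^{1-j}}$, and write $f_j=D_j*f$ and $\psi_i=D_i*\psi$. Then
$$\|f_j\|_2+\|f_j\|_\infty\le C2^{-sj},\qquad\|\nabla\psi_i\|_\infty\le C2^{-(t-1)i}.$$
The integral is the absolutely convergent sum of $\int f_jf_l\nabla\psi_i$ over $i\ge0$ and $j,l>J/2$. The $(i,j,l)$ term is the mean of
$$p_{ijl}=y_1\int\nabla D_i(v-x_1)D_j(v-x_2)D_l(v-x_3)\,dv.$$

Order the three indices as $n_1\le n_2\le n_3$. For $j\ge1$, the spectrum of $D_j$ lies in $2^{j-1}\le|\omega|\le2^{j+1}$. The term therefore vanishes unless $n_3\le n_2+3$, and we call such triples *admissible*. Given $i$ and $j+l$, there are boundedly many admissible triples, because either $|j-l|\le3$ or $|\max(j,l)-i|\le3$.

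Let $\mathcal T$ consist of the admissible triples with
$$(t-1-1/k)\,i+s(j+l)\le\alpha J. \tag{5.2}$$
The estimator $\hat\delta$ averages
$$p=p_0-\sum_{\mathcal T}p_{ijl} \tag{5.3}$$
over ordered triples of distinct observations. For each $i$, the omitted terms are bounded by a geometric series in $j+l$ with sum at most $C2^{-i/k}2^{-\alpha J}$. Summing over $i$ gives $E\hat\delta=\delta^*+O(h^\alpha)$.

#### 5.2.2. Variance

For $r=1,2,3$, let $V_r$ be the largest second moment of the conditional mean of $p$ given $r$ of its arguments. The Hoeffding term of order $r$ has variance at most $CN^{-r}V_r$. We show that
$$V_1\le C,\qquad V_2\le C2^{kJ},\qquad V_3\le CN2^{kJ}. \tag{5.4}$$

First we bound the indices in $\mathcal T$. By (5.2),
$$(\alpha-1-1/k)n_2+sn_1\le\alpha J. \tag{5.5}$$
Also $j+l\le2J$, because $t\le s$. If $i$ is the smallest index, this gives $n_2\le J$. Otherwise $n_1>J/2$, and (5.5) gives $n_2\le J$ because $s/2\ge1+1/k$. All indices are thus at most $J+3$, and $|\mathcal T|\le CJ^3$. Since $s-1\ge\alpha/3$ and $\alpha\ge6$, (5.5) also yields
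$$n_1+n_2\le\frac{2\alpha J}{\alpha+s-1-1/k}\le\Big(\frac32+\frac1k\Big)J. \tag{5.6}$$

Because $f$ is bounded, Minkowski's inequality bounds the root mean square of $\int w(v)\prod_ra_r(v-x_r)\,dv$ by
$$C\|w\|_\infty\|a_1\|_1\prod_{r>1}\|a_r\|_2, \tag{5.7}$$
with any of the factors taken as $a_1$.

*Three arguments.* We have $E|p_0|^2\le C2^{(3k/2+1)J}$. Giving the $L^1$ norm in (5.7) to the largest index and using (5.6),
$$E|p_{ijl}|^2\le C2^{2i+k(n_1+n_2)}\le C2^{(3k/2+3)J}.$$
So $V_3\le CJ^62^{(3k/2+3)J}$. This suffices, since $N2^{kJ}\asymp2^{(3k/2+\alpha)J}$ and $\alpha\ge6$.

*Two arguments.* Integrating $z_3$ out of $p_0$ replaces its last factor by the bounded function $\nabla\bar f(x_1)$, leaving second moment $O(2^{kJ})$. Integrating out $z_2$, or integrating out $z_1$ and using (5.7), leaves second moment at most
$$C\|\nabla K_{\sqrt h}\|_2^2\le C2^{(k+2)J/2}\le C2^{kJ}.$$

Integrating $z_1$ out of $p_{ijl}$ leaves root mean square at most $C2^{-(t-1)i}2^{k(j+l)/4}$. Summing over $i$ and over $j+l\le2J$ gives $O(2^{kJ/2})$. Integrating out $z_3$ leaves root mean square at most $C2^{i-sl}2^{kj/2}\le C2^{(k-1)J/2}$, and likewise for $z_2$. The sum of these over $\mathcal T$ is $o(2^{kJ/2})$.

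*One argument.* The conditional means of $p_0$ given $z_1$ or $z_2$ are bounded. Given $z_3$, the same follows on integrating by parts, since $\psi\,(K_h*f-2\bar f)$ has bounded gradient. The conditional means of $p_{ijl}$ are bounded by $C2^{i-s(j+l)}$ or $C2^{-s\min(j,l)}$. Both are $O(2^{-3J/2})$, so their sum over $\mathcal T$ vanishes.

This proves (5.4). The higher order Hoeffding terms therefore have variance $O(N^{-2}2^{kJ})=O(h^{2\alpha})$.

For both estimators, then, $E\hat\delta_1\in[c,C]$, the variance of $\hat\delta_1$ vanishes uniformly, and $E|R|^2\le C(N^{-1}+h^{2\alpha})$. No estimator at all improves on $N^{-1/2}$, by the two point bound: laws $q_b$ whose coefficients are $N^{-1/2}$ apart have chi-square divergence $O(1/N)$. Combining these facts with Section 4 gives our main result.

**Proposition 5.1.** *Let Assumption 1 hold and fix $m\ge2$. Put $\alpha=s+t$, with $\gamma=k+2$ for $m=2$ and $\gamma=k$ for $m\ge3$.*

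*(a) Among ratios of order $m$ obeying Assumption 2, the optimal rate of convergence in probability, uniformly over $\mathcal P$, is*
$$\max\{N^{-1/2},\,N^{-2\alpha/(2\alpha+\gamma)}\}.$$

*(b) Among ratios of order $m$ obeying Assumption 3, the optimal order of $\sup_{\mathcal P}NMSE$ is $N^{-4\alpha/(2\alpha+\gamma)}$.*

*Both rates are attained by the estimator of Section 5.1 when $m=2$, and by that of Section 5.2 when $m\ge3$.*

### 5.3. Interpretation and Comparison with a Rank Estimator

Part (a) makes $2\alpha\ge\gamma$ necessary and sufficient for uniform $\sqrt N$ consistency of a stable ratio. Table 1 lists the resulting limits on dimension. Part (b) shows that triples improve the order of the net mean squared error in every dimension, including those where pairs are already $\sqrt N$ consistent.

These limits come from the form of the estimator. To confirm this on the same model, we check that the known rate of the Cavanagh–Sherman estimator is uniform over $\mathcal P$, following the argument of Sherman (1993). Let $\check b$ maximize, over $d\in[-1,1]^{k-1}$, the pairwise average of
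$$(y_i-y_j)\operatorname{sgn}\big[(x_i-x_j)'(1,d')'\big],$$
and let $\Psi(d)$ be its mean.

The density of $x_1-x_2$ is uniformly Lipschitz and equals $\int f^2\ge c$ at zero, so it is bounded below on a fixed ball. Also $|g(x_1)-g(x_2)|\ge|(x_1-x_2)'\beta|/L$. The signs for $b$ and $d$ disagree on a wedge of angle at least $c|b-d|$. Integrating over this wedge gives $\Psi(b)-\Psi(d)\ge c|b-d|^2$.

The conditional mean of the kernel given $z$ is
$$\int(yf-\psi)(u)\operatorname{sgn}[(x-u)'(1,d')']\,du.$$
Integrating first over the first coordinate of $u$ shows that it has two bounded derivatives in $d$.

Let $W_1$ be the supremum of the gradient norm of the linear Hoeffding term, and $W_2$ the supremum of the absolute quadratic term. For a bounded class that is Lipschitz in a bounded finite dimensional parameter, the supremum of the centered sample mean has second moment $O(1/N)$ (van der Vaart and Wellner 1996, Theorem 2.14.1). For a bounded VC-subgraph class of pair functions, the supremum of the quadratic term has mean $O(1/N)$ (Nolan and Pollard 1987; Sherman 1994). Both bounds are uniform in the law, so $EW_1^2+EW_2\le C/N$. By maximization,
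$$c|\check b-b|^2\le W_1|\check b-b|+2W_2.$$
Hence $|\check b-b|^2\le C(W_1^2+W_2)$, and we obtain

**Proposition 5.2.** *Under Assumption 1, $\sup_{\mathcal P}E|\check b-b|^2\le C/N$ for every $k\ge2$.*

## 6. Conclusion

On the index model studied here, choosing the kernel and bandwidth of the density-weighted average derivative already gives the best rate available to a stable pairwise ratio. Moving to triples is worth exactly two dimensions. No stable ratio of fixed order removes the need for smoothness that grows with $k$.

The results concern rates, and the optimal estimators use the values of $s$ and $t$. The third order estimator has limiting weight $f^3$ in place of $f^2$, so its smaller net error need not give a smaller total error when both estimators are $\sqrt N$ consistent. We have not treated links smoother than the density, smoothness below three, orders that grow with $N$, or ratios that satisfy neither Assumption 2 nor Assumption 3.

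## References

[1] Bickel, P.J. and Y. Ritov (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

[2] Cattaneo, M.D., M.H. Farrell, M. Jansson and R.P. Masini (2024), "Higher-Order Refinements of Small Bandwidth Asymptotics for Density-Weighted Average Derivative Estimators," arXiv:2301.00277.

[3] Cavanagh, C. and R.P. Sherman (1998), "Rank Estimators for Monotonic Index Models," *Journal of Econometrics*, 84, 351–381.

[4] Damian, A., L. Pillaud-Vivien, J.D. Lee and J. Bruna (2024), "Computational-Statistical Gaps in Gaussian Single-Index Models," arXiv:2403.05529.

[5] de la Peña, V.H. and E. Giné (1999), *Decoupling: From Dependence to Independence*, Springer.

[6] Gallagher, P.X. (1970), "A Large Sieve Density Estimate near σ = 1," *Inventiones Mathematicae*, 11, 329–339.

[7] Giné, E. and R. Nickl (2008), "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli*, 14, 47–61.

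[8] Han, A.K. (1987), "Non-Parametric Analysis of a Generalized Regression Model," *Journal of Econometrics*, 35, 303–316.

[9] Härdle, W. and A.B. Tsybakov (1993), "How Sensitive Are Average Derivatives?," *Journal of Econometrics*, 58, 31–48.

[10] Hristache, M., A. Juditsky and V. Spokoiny (2001), "Direct Estimation of the Index Coefficient in a Single-Index Model," *Annals of Statistics*, 29, 595–623.

[11] Kerkyacharian, G. and D. Picard (1996), "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *Annals of Statistics*, 24, 485–507.

[12] Newey, W.K., F. Hsieh and J.M. Robins (2004), "Twicing Kernels and a Small Bias Property of Semiparametric Estimators," *Econometrica*, 72, 947–962.

[13] Nolan, D. and D. Pollard (1987), "U-Processes: Rates of Convergence," *Annals of Statistics*, 15, 780–799.

[14] O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

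[15] Powell, J.L., J.H. Stock and T.M. Stoker (1989), "Semiparametric Estimation of Index Coefficients," *Econometrica*, 57, 1403–1430.

[16] Powell, J.L. and T.M. Stoker (1994), "Optimal Bandwidth Choice for Density-Weighted Averages," MIT Working Paper 3424; published in *Journal of Econometrics*, 75 (1996), 291–316.

[17] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

[18] Schramm, T. and A.S. Wein (2022), "Computational Barriers to Estimation from Low-Degree Polynomials," *Annals of Statistics*, 50, 1833–1858.

[19] Sherman, R.P. (1993), "The Limiting Distribution of the Maximum Rank Correlation Estimator," *Econometrica*, 61, 123–137.

[20] Sherman, R.P. (1994), "Maximal Inequalities for Degenerate U-Processes with Applications to Optimization Estimators," *Annals of Statistics*, 22, 439–459.

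[21] Tchetgen, E., L. Li, J. Robins and A. van der Vaart (2008), "Minimax Estimation of the Integral of a Power of a Density," *Statistics and Probability Letters*, 78, 3307–3311.

[22] van der Vaart, A.W. and J.A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer.

**TABLE 1: LARGEST DIMENSION PERMITTING UNIFORM ROOT-N CONSISTENCY UNDER ASSUMPTION 1**

| Smoothness $s=t$ | 3 | 4 | 5 |
|---|---|---|---|
| Stable ratios of order two | 10 | 14 | 18 |
| Stable ratios of any fixed order $m\ge3$ | 12 | 16 | 20 |
| Rank estimator | no limit | no limit | no limit |
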